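\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[all]{xy}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\out}{\mathit{out}}
\newcommand{\cf}{\mathrel{\triangleright}}

\title{When Local Routing Is Optimal\\ in Acyclic Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We study acyclic networks in which flow is sent from a source to a sink, one
path at a time, and is never withdrawn. Unless the graph is series-parallel, a
careless choice of paths may stop short of a maximum flow. We ask when this can
be prevented by local rules. Under such a rule, a node knows the topology and
the state of its outgoing edges, including which of them still lead to the sink,
but not the edge on which the flow arrived. We characterize the acyclic graphs in
which local rules reach a maximum flow for all edge capacities, by means of two
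obstructions built from Wheatstone subgraphs. Whenever local rules succeed, a
fixed priority list at each node is enough, and we give an
${\cal O}(|V|^2|E|)$ algorithm that finds the lists or reports that none exist.
These results also hold when only a given set of nodes can be programmed and the
others forward arbitrarily. When all nodes can be programmed, the resulting
class contains the acyclic $st$-planar graphs, as well as dense non-planar ones.
\end{abstract}

\section{Introduction}

Maximum flow algorithms correct their mistakes by pushing flow backwards. Many
networks cannot do so: the energy spent by a sensor to forward a message is gone
for good. Cenciarelli, Gorla and Salvo \cite{CGS16} asked when this is harmless.
They call a graph {\em weak} if, for some charges on its nodes, uncontrolled
routing can exhaust the network before a maximum flow has been delivered, and
{\em edge-weak} if this happens for some capacities on its edges. For acyclic
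graphs, they prove that edge-weakness is equivalent to containing a weak
subgraph, to being vulnerable to Braess's paradox, and to not being
series-parallel. So, very few topologies are efficient without control. The
remedy considered in \cite{CGS16} is to remove edges, but this may also lower
the maximum flow.

To see a different remedy, take the Wheatstone graph $W$ of
Fig.~\ref{fig:bridge}(a). With unit capacities, sending one unit along
$s\,p\,q\,t$ blocks the network, although two units could pass. Now tell $p$ to
use the edge $pt$ as long as it can, and to turn to $pq$ only afterwards. The
network then delivers a maximum flow, whatever the capacities are and whatever
$s$ does. No edge has been given up, and no node needs to know a capacity in
advance. This paper determines the acyclic graphs in which instructions of this
kind exist.

\begin{figure}[t]
\centering
(a)\quad
$\xymatrix@R=12pt@C=20pt{
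 & p \ar[dd]\ar[dr] & \\
s \ar[ur]\ar[dr] & & t \\
 & q \ar[ur] &
}$
\qquad\qquad
(b)\quad
$\xymatrix@R=12pt@C=26pt{
 & a \ar@{~>}[dd]^(.25){g}\ar@{~>}[r]^(.3){h} & t \\
u \ar@{~>}[ur]^(.3){e}\ar@{~>}[dr]_(.3){f} & & \\
 & y &
}$
\caption{(a) The graph $W$. (b) A bridge; each label names the first edge of a path.}
\label{fig:bridge}
\end{figure}

One large class has been known since 1956. If the graph can be drawn in the plane
with $s$ and $t$ on the outer face, Ford and Fulkerson \cite{FF56} obtain a
maximum flow by repeatedly saturating the uppermost path. Matuschke and Peis
\cite{MP10} explain this by a lattice structure on paths, and show that no other
planar graph has such a structure. More generally, Hoffman \cite{Hof85} studied
linear programs that are solved by saturating the variables in a fixed order.
Exact answers are known when {\em every} order must work \cite{HT88}, when the
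order is dictated by arbitrary edge costs \cite{BBT85}, and for transportation
problems \cite{AHS93}; the first two lead back to series-parallel graphs. Work
subsequent to \cite{CGS16} has provided algorithms for detecting vulnerability
\cite{CGS19,MS23} and has measured how often a path can cross a minimal cut
\cite{DM18}. We know of no earlier characterization of the acyclic networks in
which local routing can be made optimal, nor of any algorithm that recognizes
them.

There is a reason to expect the question to be hard. In greedy colouring, the
graphs in which every vertex order is optimal on all induced subgraphs are those
with no induced path on four vertices. The graphs in which {\em some} order has
this property are Chv\'atal's perfectly orderable graphs \cite{Chv84}, and
recognizing them is NP-complete \cite{MP90}. In our setting, $W$ plays the role
of the four-vertex path and yields ordering constraints of the same form.
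Nevertheless, the problem turns out to be polynomial.

Our results concern acyclic graphs in which a given set of vertices can be
programmed, whereas the remaining ones forward arbitrarily. They are as follows.

1. In Section~\ref{sec:model}, we define {\em local rules} and call them
{\em exact} if they always yield a maximum flow. We characterize the exact rules
that consist of fixed priority lists. The same lists are optimal for charges on
nodes, in the graph and in all its subgraphs.

2. In Section~\ref{sec:char}, we prove our main theorem: exact local rules exist
if and only if exact priority lists exist, and this happens if and only if the
graph has no {\em twist} and no {\em deadlock}.

3. In Section~\ref{sec:alg}, we decide this property, and construct the lists, in
time ${\cal O}(|V|^2|E|)$. We also approximate within a factor 2 the least number
of vertices that have to be programmed.

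4. In Section~\ref{sec:compare}, we compare the new class with the
series-parallel and the $st$-planar graphs. When every vertex is programmable, it
properly contains both and has infinitely many minimal non-members.

Complete proofs are given in the Appendix.

\section{Routing with Local Knowledge: Exact Rules}
\label{sec:model}

In this paper, $G=(V,E)$ is always a simple {\em acyclic} directed graph with a
source $s$ and a sink $t$, in which every vertex lies on an $st$-path. We write
$\out(v)$ for the set of edges leaving $v$. For a path $P$, we write $P[x,y]$ for
its part from $x$ to $y$, and $P(x,y]$ for the same part without $x$.
Concatenation is denoted by a dot, and disjoint means vertex-disjoint. A set
$\Pi\subseteq V$ of {\em programmable} vertices is given; the other vertices are
{\em free}.

Fix non-negative capacities on the edges and start from the zero flow. An edge is
{\em live} if it is the first edge of a path to $t$ made of unsaturated edges.
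A node can discover this by backtracking, and an edge that stops being live
never becomes live again. The {\em view} of a vertex $v$ consists of the
capacity, the current flow and the liveness of every edge in $\out(v)$.

A {\em local rule} for $v$ specifies a non-empty set of {\em allowed} live edges
whenever $v$ has to forward flow. The set may depend on $G$, on the view of $v$,
and on the views and choices of $v$ on the earlier occasions in which it
forwarded. It does not depend on the edge by which the flow arrived. Round robin
and ``take the edge with most residual capacity'' are local rules; a random choice
is modeled by allowing several edges. A free vertex allows all its live edges.

A {\em step} sends a positive amount of flow, within the residual capacities,
along an $st$-path of allowed edges. A {\em run} is a finite sequence of steps
after which no edge in $\out(s)$ is live. Any finite sequence of steps extends to
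a run, by saturating an edge at each further step.

\begin{definition}
An assignment of local rules to the vertices in $\Pi$ is {\em exact} if, for all
capacities, every run ends with a maximum flow.
\end{definition}

For $\Pi=\varnothing$, exactness says that $G$ is not edge-weak. Intermediate
choices of $\Pi$ are also natural. For example, a free source joined to several
sensors models data that originate at those sensors in an unpredictable order.

The simplest rules are priority lists. An {\em ordering} gives a linear order on
$\out(v)$ for every $v\in\Pi$, and $v$ allows only its first live edge. We call
$(G,\Pi)$ {\em orderable} if it has an exact ordering. When $\Pi=V$ and every step
saturates its path, a run is just an iterated depth-first search that uses no
backward edges.

Exactness is governed by the copies of $W$ in $G$. It is convenient to describe
them as in Fig.~\ref{fig:bridge}(b).

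\begin{definition}
A {\em bridge} is a triple $(L,Q,B)$ of paths such that
\begin{itemize}
\item $L$ goes from a vertex $u$ to $t$, $Q$ goes from $u$ to a vertex $y\neq u$,
and they share only $u$;
\item $B$ goes from a vertex $a\neq u$ of $L$ to $y$, and it meets $L$ only in $a$
and $Q$ only in $y$.
\end{itemize}
If $e,f,g$ are the first edges of $L,Q,B$, and $h$ is the edge of $L$ leaving $a$,
we write $(e,f)\cf(g,h)$.
\end{definition}

A {\em pair} is an ordered couple $\alpha=(e,f)$ of distinct edges with the same
tail; its {\em reverse} is $\bar\alpha=(f,e)$. It is {\em free} if the tail is free.
Two pairs {\em conflict} if $\alpha\cf\beta$ or $\beta\cf\alpha$. Notice that
conflicting pairs have different tails.

A {\em preference} is a set of pairs that contains all the free pairs and exactly
one of $\alpha,\bar\alpha$ for every other pair $\alpha$. If it contains $(e,f)$, we say that
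this pair {\em holds} and write $e\succ f$, to be read ``$e$ may be taken while $f$
is live''. A preference is {\em consistent} if no two pairs that hold conflict.
We identify the orderings with the preferences that are transitive at every vertex of $\Pi$.

Orderings also apply to the {\em depletable channels} of \cite{CGS16}. There,
every vertex other than $s$ and $t$ has a non-negative integer charge, items are
sent one at a time, and an item takes one unit of charge from each such vertex
that it visits. An edge is live if it starts a path to $t$ that avoids the
exhausted vertices.

\begin{theorem}
\label{thm:exact}
For an ordering of an acyclic graph $G$, the following are equivalent:
\begin{enumerate}
\item it is consistent;
\item it is exact;
\item for all capacities with a positive maximum flow, every run delivers more
than half of it;
\item for every subgraph of $G$ without the edge $st$ and all charges on its
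vertices, every run delivers the maximum number of items.
\end{enumerate}
\end{theorem}

A violated conflict sends the first unit across the middle of a copy of $W$.
Conversely, under a consistent ordering, each step uses a path that meets every
minimal cut of the surviving graph exactly once. This is the property that Ford
and Fulkerson \cite{FF56} derive from planarity.

\section{Inefficiency under Local Control: Twists and Deadlocks}
\label{sec:char}

There are two evident reasons why a consistent ordering may fail to exist. The
first one is that choices propagate through conflicts. A {\em chain} is a sequence
of pairs $\alpha_0,\ldots,\alpha_r$, with $r\geq 1$, in which $\alpha_{i-1}$
conflicts with $\bar\alpha_i$ for every $i\geq 1$. If $\alpha_0$ holds in a consistent
preference, then $\bar\alpha_1$ fails, so $\alpha_1$ holds, and so on.

\begin{definition}
A {\em twist} is a closed chain that contains a pair and its reverse, or a chain
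whose first and last pairs are free.
\end{definition}

Twists are similar to the invertible pairs of \cite{FHHR12}. They are the
obstructions to a 2-satisfiability problem.

\begin{lemma}
\label{lem:twist}
A consistent preference exists if and only if there is no twist.
\end{lemma}

The second reason is that a priority list must have a first element. Given
distinct edges $d,e,f$ with the same tail, we say that $e$ is {\em pinned between}
$d$ and $f$ if there are edges $g,h$ such that
\[
(e,f)\cf(g,h)\qquad\mbox{and}\qquad (e,d)\cf(h,g).
\]
If $e$ is preferred to both $d$ and $f$, either choice between $g$ and $h$ is wrong.

\begin{definition}
A {\em deadlock} at $v\in\Pi$ is a non-empty set $F\subseteq\out(v)$ in which
every edge is pinned between two other edges of $F$.
\end{definition}

Neither obstruction accounts for the interplay between propagation and
transitivity, and in general ordering problems this interplay is what causes
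hardness. Our main result is that it produces no further obstruction here.

\begin{theorem}
\label{thm:main}
For an acyclic graph $G$ and a set $\Pi$ of programmable vertices, the following
are equivalent:
\begin{enumerate}
\item some assignment of local rules to $\Pi$ is exact;
\item $(G,\Pi)$ is orderable;
\item $(G,\Pi)$ has no twist and no deadlock.
\end{enumerate}
\end{theorem}

In particular, counters, random choices and knowledge of the capacities of one's
own outgoing edges never achieve exactness where fixed lists cannot.

The main implication is from 3 to 2. We start with any consistent preference and
make it transitive, one vertex at a time. This plan recalls Ghouila-Houri's
passage from quasi-transitive to transitive orientations \cite{GH62}. Given a
consistent preference and $v\in\Pi$, define two relations on $\out(v)$:
\[
\begin{array}{lll}
g\prec_1 h & \quad\mbox{if}\quad & (e,f)\cf(g,h)\mbox{ for some }e\succ f,\\[2pt]
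e\prec_2 f & \quad\mbox{if}\quad & (e,f)\cf(g,h)\mbox{ for some }g\succ h.
\end{array}
\]
They record what is imposed on $v$ by the vertices upstream and downstream,
respectively: the edge on the right must be preferred to the edge on the left.
Both relations are controlled by following a third edge until it hits a bridge.

\begin{lemma}
\label{lem:up}
If $g\prec_1 h$ and $k$ is a third edge in $\out(v)$, then $g\prec_1 k$ or
$k\prec_1 h$.
\end{lemma}

\begin{lemma}
\label{lem:down}
If $d\prec_2 e\prec_2 f$, then $d\prec_2 f$ or $e$ is pinned between $d$ and $f$.
\end{lemma}

Lemma~\ref{lem:down} is the key step. Its hypothesis depends on the preference
that we happened to choose, whereas being pinned depends on the graph alone.
Hence, if the repair fails, this is never due to an unlucky choice.

\begin{lemma}
\label{lem:repair}
If $\prec_1\cup\prec_2$ has a cycle, there is a deadlock at $v$. Otherwise, replace
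the preference at $v$ by any linear order in which $f\succ e$ whenever $e\prec_1 f$
or $e\prec_2 f$; the resulting preference is consistent.
\end{lemma}

\section{Checking Orderability}
\label{sec:alg}

A graph may contain exponentially many bridges. However, conflicts can be found by
moving pebbles in topological order, as in the algorithms for disjoint paths in
acyclic graphs \cite{PS78,FHW80}. Identify the vertices with their positions in
a topological order, and let $\hat e$ be the head of the edge $e$.

A {\em state} is an ordered couple $(p,q)$ of distinct vertices. A {\em move}
replaces the smaller of the two by one of its out-neighbours, provided that the
result is a state. Moreover, let $M(p,r,q)$ be true if there are two paths, from
$r$ and from $q$ to a common vertex, and a path from $p$ to $t$ disjoint from both.
We say that the state $(a,q)$ {\em bans} a pair $(g,h)$ with tail $a$ if $a<q$ and
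$M(\hat h,\hat g,q)$ is true.

\begin{lemma}
\label{lem:pebble}
$(e,f)\cf(g,h)$ if and only if a state that bans $(g,h)$ can be reached from
$(\hat e,\hat f)$ by zero or more moves.
\end{lemma}

Consequently, the consistent preferences are described by a 2-CNF formula $\Phi$.
It has a variable $x_\alpha$ for every pair, a variable $z_\sigma$ for every state,
and the following clauses:
\begin{description}
\item[(i)] $x_\alpha$, if $\alpha$ is free; $x_\alpha\vee x_{\bar\alpha}$ and
$\neg x_\alpha\vee\neg x_{\bar\alpha}$, otherwise;
\item[(ii)] $x_{(e,f)}\rightarrow z_{(\hat e,\hat f)}$, for every pair $(e,f)$, and
$z_\sigma\rightarrow z_\tau$, for every move from $\sigma$ to $\tau$;
\item[(iii)] $z_\sigma\rightarrow\neg x_\beta$, whenever $\sigma$ bans $\beta$.
\end{description}

Alg.~\ref{alg:order} solves $\Phi$ and then applies Lemma~\ref{lem:repair} from the
sink backwards. It calls a state {\em marked} if it can be reached from some
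$(\hat e,\hat f)$ with $e\succ f$, and {\em hot} if it can reach a state that bans
a pair that holds. By Lemma~\ref{lem:pebble}, $g\prec_1 h$ means that a marked state
bans $(g,h)$, and $e\prec_2 f$ means that $(\hat e,\hat f)$ is hot.

\begin{algorithm}[t]
\caption{Finding an exact ordering}
\label{alg:order}
\begin{algorithmic}[1]
\REQUIRE An acyclic $st$-graph $G=(V,E)$ and a set $\Pi\subseteq V$
\STATE compute $M$ and build $\Phi$
\IF{$\Phi$ is unsatisfiable}
  \STATE {\bf return} {\sc not Orderable}
\ENDIF
\STATE let $\succ$ be the preference given by a solution of $\Phi$; compute the marked states
\FORALL{$v\in V$, in decreasing order}
  \IF{$v\in\Pi$}
    \STATE compute $\prec_1$ and $\prec_2$ on $\out(v)$
    \IF{$\prec_1\cup\prec_2$ has a cycle}
      \STATE {\bf return} {\sc not Orderable}
    \ENDIF
    \STATE replace $\succ$ at $v$ by a linear order, as in Lemma~\ref{lem:repair}
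  \ENDIF
  \STATE find the hot states among those whose smaller vertex is $v$
\ENDFOR
\STATE {\bf return} $\succ$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
For an acyclic graph $G$ and any $\Pi$, Alg.~\ref{alg:order} returns an exact
ordering if one exists, and reports failure otherwise. It runs in time
${\cal O}(|V|^2|E|)$.
\end{theorem}

\noindent{\bf Analysis\ }
Let $n=|V|$ and $m=|E|$. The value $M(p,r,q)$ is false if $p\in\{r,q\}$, and it is
true if $r=q<p$. In all other cases, exactly one argument is smallest. Its path
must have at least one edge, and no other path can visit it. So, $M(p,r,q)$ is the
disjunction of the values obtained by replacing that argument by an
out-neighbour. This gives the whole table in time ${\cal O}(n^2m)$.

There are ${\cal O}(nm)$ pairs and moves, and each pair is banned by at most $n$
states. Hence, $\Phi$ has size ${\cal O}(n^2m)$, and it is solved in time linear in
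its size \cite{APT79}. The marks need one graph search. The loop examines every pair,
move and ban a constant number of times.

\medskip
The ordering is computed once for each topology. If $\Pi=V$, a maximum flow for any
capacities is then a single blocking flow that follows the lists, and it can be
obtained in time ${\cal O}(m\log n)$ with dynamic trees \cite{ST83}.
The formula also helps in choosing which vertices to program.

\begin{corollary}
\label{cor:few}
Given an acyclic graph $G$, one can decide in polynomial time whether $(G,\Pi)$ is
orderable for some $\Pi$ and, if so, find such a set of at most twice the minimum
size.
\end{corollary}

\section{Comparing Orderability, Edge-Weakness, and Planarity}
\label{sec:compare}

If $\Pi=\varnothing$, every conflict gives a twist. Thus, Theorem~\ref{thm:main}
specializes to the result of \cite{CGS16} that an acyclic graph is edge-weak exactly
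when it contains a subdivision of $W$, that is, when it is not series-parallel.
We now consider the other extreme, and call $G$ orderable if $(G,V)$ is.

A graph is {\em $st$-planar} if it has a plane drawing with $s$ and $t$ on the outer
face. We use two further families, defined for $k\geq 2$. The graph $R_k$ consists
of two paths $s=p_1,\ldots,p_k$ and $q_1,\ldots,q_k=t$, together with all the edges
$p_iq_j$. The {\em crown} $C_k$ has the edges $sp_i$, $p_iq_i$, $p_iq_{i+1}$ and
$q_it$, with indices modulo $k$ (see Fig.~\ref{fig:crowns}).

\begin{figure}[t]
\centering
$\xymatrix@R=8pt@C=16pt{
 & p_1\ar[r]\ar[ddr] & q_1\ar[dr] & \\
s\ar[ur]\ar[dr] & & & t\\
 & p_2\ar[r]\ar[uur] & q_2\ar[ur] &
}$
\qquad\qquad
$\xymatrix@R=8pt@C=20pt{
 & p_1\ar[r]\ar[dr] & q_1\ar[dr] & \\
s\ar[ur]\ar[r]\ar[dr] & p_2\ar[r]\ar[dr] & q_2\ar[r] & t\\
 & p_3\ar[r]\ar[uur] & q_3\ar[ur] &
}$
\caption{The crowns $C_2$ (left) and $C_3$ (right)}
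\label{fig:crowns}
\end{figure}

\begin{theorem}
\label{thm:compare}
Let every vertex be programmable.
\begin{enumerate}
\item Every acyclic $st$-planar graph is orderable.
\item Every $R_k$ is orderable.
\item $C_2$ has a twist but no deadlock; for $k\geq 3$, $C_k$ has a deadlock but no
twist.
\item A proper subgraph of a crown, in which every vertex lies on an $st$-path, is
orderable.
\end{enumerate}
\end{theorem}

The first item is the acyclic case of the theorem of Ford and Fulkerson. The graph
$W$ is $st$-planar but not series-parallel, and $R_3$ is orderable but not planar.
So, for acyclic graphs,
\[
\mbox{series-parallel}\ \subsetneq\ \mbox{$st$-planar}\ \subsetneq\ \mbox{orderable}.
\]
Since $R_k$ contains $K_{k,k}$, orderable graphs may have quadratically many edges,
and they exclude no undirected minor. The crowns show that both obstructions in
Theorem~\ref{thm:main} are needed, and that there are infinitely many minimal
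non-orderable graphs.

Finally, $C_2$ is the graph used in \cite{CGS16} to separate weakness from
edge-weakness: it is not weak, so every routing is optimal for all charges on its
nodes. Hence, the reference to subgraphs in item 4 of Theorem~\ref{thm:exact}
cannot be dropped.

\section{Conclusion}

We have determined the acyclic topologies in which local decisions, taken once and
never revised, deliver a maximum flow for all capacities. In these topologies fixed
priority lists suffice, and they can be found in polynomial time.

Our results leave three cases open. The first is that of graphs with cycles: the
proofs of Lemmas~\ref{lem:up}, \ref{lem:down} and \ref{lem:pebble} all use
acyclicity. The second is that of richer rules, which look at the incoming edge or
rank whole paths, as in Hoffman's general setting. The third is that of depletable
channels whose links never fail. For them, orderability is sufficient but, as $C_2$
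shows, not necessary.

\begin{thebibliography}{99}

\bibitem{AHS93}
I.~Adler, A.~J. Hoffman, and R.~Shamir.
Monge and feasibility sequences in general flow problems.
{\em Discrete Appl. Math.}, 44:21--38, 1993.

\bibitem{APT79}
B.~Aspvall, M.~F. Plass, and R.~E. Tarjan.
A linear-time algorithm for testing the truth of certain quantified Boolean formulas.
{\em Inform. Process. Lett.}, 8:121--123, 1979.

\bibitem{BBT85}
W.~W. Bein, P.~Brucker, and A.~Tamir.
Minimum cost flow algorithms for series-parallel networks.
{\em Discrete Appl. Math.}, 10:117--124, 1985.

\bibitem{CGS16}
P.~Cenciarelli, D.~Gorla, and I.~Salvo.
Graph theoretic investigations on inefficiencies in network models.
arXiv:1603.01983, 2016.

\bibitem{CGS19}
P.~Cenciarelli, D.~Gorla, and I.~Salvo.
A polynomial-time algorithm for detecting the possibility of Braess paradox in directed graphs.
{\em Algorithmica}, 81, 2019. arXiv:1610.09320.

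\bibitem{Chv84}
V.~Chv\'atal.
Perfectly ordered graphs.
{\em Ann. Discrete Math.}, 21:63--65, 1984.

\bibitem{DM18}
A.~Deligkas and R.~Meir.
Directed graph minors and serial-parallel width.
In {\em Proc. of MFCS}, 2018. arXiv:1711.01806.

\bibitem{DT88}
G.~Di~Battista and R.~Tamassia.
Algorithms for plane representations of acyclic digraphs.
{\em Theoret. Comput. Sci.}, 61:175--198, 1988.

\bibitem{FHHR12}
T.~Feder, P.~Hell, J.~Huang, and A.~Rafiey.
Interval graphs, adjusted interval digraphs, and reflexive list homomorphisms.
{\em Discrete Appl. Math.}, 160:697--707, 2012.

\bibitem{FF56}
L.~R. Ford and D.~R. Fulkerson.
Maximal flow through a network.
{\em Canad. J. Math.}, 8:399--404, 1956.

\bibitem{FHW80}
S.~Fortune, J.~Hopcroft, and J.~Wyllie.
The directed subgraph homeomorphism problem.
{\em Theoret. Comput. Sci.}, 10:111--121, 1980.

\bibitem{GH62}
A.~Ghouila-Houri.
Caract\'erisation des graphes non orient\'es dont on peut orienter les ar\^etes de
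mani\`ere \`a obtenir le graphe d'une relation d'ordre.
{\em C. R. Acad. Sci. Paris}, 254:1370--1371, 1962.

\bibitem{GP92}
D.~Gusfield and L.~Pitt.
A bounded approximation for the minimum cost 2-SAT problem.
{\em Algorithmica}, 8:103--117, 1992.

\bibitem{Hof85}
A.~J. Hoffman.
On greedy algorithms that succeed.
In {\em Surveys in Combinatorics 1985}, pages 97--112. Cambridge University Press, 1985.

\bibitem{HT88}
A.~J. Hoffman and A.~C. Tucker.
Greedy packing and series-parallel graphs.
{\em J. Combin. Theory Ser. A}, 47:6--15, 1988.

\bibitem{MS23}
A.~Matsubayashi and Y.~Saito.
A faster algorithm for recognizing directed graphs invulnerable to Braess's paradox.
In {\em Proc. of ATMOS}, 2023.

\bibitem{MP10}
J.~Matuschke and B.~Peis.
Lattices and maximum flow algorithms in planar graphs.
In {\em Proc. of WG}, 2010. arXiv:1211.2189.

\bibitem{MP90}
M.~Middendorf and F.~Pfeiffer.
On the complexity of recognizing perfectly orderable graphs.
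{\em Discrete Math.}, 80:327--333, 1990.

\bibitem{PS78}
Y.~Perl and Y.~Shiloach.
Finding two disjoint paths between two pairs of vertices in a graph.
{\em J. ACM}, 25:1--9, 1978.

\bibitem{ST83}
D.~D. Sleator and R.~E. Tarjan.
A data structure for dynamic trees.
{\em J. Comput. System Sci.}, 26:362--391, 1983.

\end{thebibliography}

\newpage
\appendix
\section{Proofs}

Since $G$ is acyclic, every concatenation of paths is a path, and two paths visit
their common vertices in the same order. We compare vertices by a fixed topological
order.

\subsection{Proofs of Section \ref{sec:model}}

To {\em complete} a bridge $(L,Q,B)$, add a path $S$ from $s$ to $u$, and a path $N$
from $y$ up to its first vertex $w$ on $L$. By acyclicity, $w\in L(a,t]$ and no other
intersections arise. In the completed bridge, only $u$ and $a$ have two outgoing
edges. Its {\em zigzag} is the $st$-path that uses $e$ and $g$. Its {\em standard
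capacities} are 2 on $S$ and on $L[w,t]$, 1 on its other edges, and 0 on the rest of
$G$. The two paths other than the zigzag carry a flow of value 2. On the other hand,
one unit along the zigzag saturates $e$ and $N$, and so it ends the run.

To treat capacities and charges together, call {\em elements} the edges in the first
case, and the vertices other than $s$ and $t$ in the second. A {\em cut} of a
subgraph $H$ is a set of elements of $H$ that meets all its $st$-paths. Minimality
refers to inclusion.

\begin{lemma}
\label{lem:once}
Fix a consistent ordering, and let $H$ be the subgraph left by deleting the exhausted
elements. Every $st$-path $P$ of allowed edges meets every minimal cut $X$ of $H$
exactly once.
\end{lemma}

\begin{proof}
Suppose that $P$ contains two elements of $X$. If they are vertices, call them $x$
and $x'$, in this order. If they are edges, let $x$ be the head of the earlier one and
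$x'$ the tail of the later one. By minimality, each element of $X$ lies on an
$st$-path of $H$ that contains no other element of $X$. From the path for the earlier
element, take the part $R_0$ from $x$ to $t$. From the path for the later one, take
the part $Q_0$ from $s$ to $x'$. These parts are disjoint, since a common vertex would
yield an $st$-path that avoids $X$. In particular, $x<x'$.

Let $a$ be the last vertex of $R_0$ that lies on $P$ before $x'$, and let $w$ be the
next vertex of $R_0$ on $P$. Since $a\notin Q_0$, we can also take the last vertex $u$
of $Q_0$ that lies on $P$ before $a$, and the next vertex $y$ of $Q_0$ on $P$. Then
$u<a<y\leq x'<w$, and
\[
\big(\,P[u,a]\cdot R_0[a,w]\cdot P[w,t],\ \ Q_0[u,y],\ \ P[a,y]\,\big)
\]
is a bridge. Its edges $e$ and $g$ belong to $P$, whereas $f$ and $h$ are live. Hence
$e\succ f$ and $g\succ h$, against consistency.
\qed
\end{proof}

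\noindent{\bf Proof of Theorem~\ref{thm:exact}\ }
Suppose that the ordering is not consistent. Then there is a bridge with $e\succ f$
and $g\succ h$; complete it. Under the standard capacities, one unit along the zigzag
is a run, so items 2 and 3 fail. For item 4, take the completed bridge as the
subgraph, with charge 1 on $a$ and $y$ and charge 2 elsewhere. One item along the
zigzag ends the run, although two items could be delivered.

Now suppose that the ordering is consistent. We prove items 2 and 4; item 3 follows
from item 2. Consider a run along the paths $P_1,\ldots,P_r$. Let $H_i$ be the
subgraph left by deleting the elements that are exhausted before step $i$, and let
$H_{r+1}$ be the final one.

The set $X_{r+1}=\varnothing$ is a minimal cut of $H_{r+1}$. Given a minimal cut
$X_{i+1}$ of $H_{i+1}$, add to it the elements exhausted by step $i$. This is a cut of
$H_i$; let $X_i$ be a minimal cut of $H_i$ contained in it. The elements of $X_i$ in
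$H_{i+1}$ form a cut of $H_{i+1}$ contained in $X_{i+1}$, and hence equal to it. It
follows that the elements of $X_1$ in $H_i$ are exactly those of $X_i$, for every $i$.

By Lemma~\ref{lem:once}, every $P_i$ meets $X_1$ exactly once. Moreover, all the
elements of $X_1$ are eventually exhausted. So, the amount delivered equals the total
capacity, or charge, of $X_1$. No flow exceeds this amount, because $X_1$ is a cut of
$H_1$.
\qed

\subsection{Proofs of Section \ref{sec:char}}

\noindent{\bf Proof of Lemma~\ref{lem:twist}\ }
In a consistent preference, if $\alpha_0$ holds and $\alpha_0,\ldots,\alpha_r$ is a
chain, then $\bar\alpha_r$ fails. This excludes a chain between free pairs. It also
excludes a closed chain through $\alpha$ and $\bar\alpha$, since one of the two holds.

Conversely, suppose that there is no twist. If $\alpha_0,\ldots,\alpha_r$ is a chain,
so is $\bar\alpha_r,\ldots,\bar\alpha_0$. Let $D$ be the set of the last pairs of the
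chains that start at a free pair. Then $D$ contains no free pair. Nor does it contain
both $\alpha$ and $\bar\alpha$: the chain to $\alpha$, followed by the reversed chain
to $\bar\alpha$, would be a twist. Let the free pairs and the pairs in $D$ hold, and
let the reverses of the pairs in $D$ fail. If $\alpha$ is free or belongs to $D$, and
it conflicts with $\beta$, then $\bar\beta\in D$; so, $\beta$ fails.

It remains to respect the conflicts between undecided pairs. Regard such a pair and
its reverse as opposite literals, and take the clause $\bar\alpha\vee\bar\beta$ for
each conflict between $\alpha$ and $\beta$. A 2-CNF formula is unsatisfiable only if its
implication graph has a closed walk through two opposite literals \cite{APT79}. Here,
such a walk would be a twist.
\qed

\begin{lemma}
\label{lem:third}
Let $(L,Q,B)$ be a bridge that gives $(e,f)\cf(g,h)$.
\begin{enumerate}
\item If $k\in\out(a)\setminus\{g,h\}$, then $(e,f)\cf(g,k)$ or $(e,f)\cf(k,h)$.
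\item Let $K$ be a path that starts with $d\in\out(u)\setminus\{e,f\}$, and let $z$ be
its first vertex after $u$ on the bridge. If $z\in L(u,a]$, then $(d,f)\cf(g,h)$.
If $z\notin L$, then $(e,d)\cf(g,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, follow a path $K$ that starts with $k$, up to its first vertex $z\neq a$
on the bridge; this exists because $t\in L$. If $z\in L$, then $z$ comes after $a$,
and replacing $L[a,z]$ by $K$ gives $(e,f)\cf(g,k)$. If $z\in Q$, use the bridge
$(L,Q[u,z],K)$. If $z$ is an inner vertex of $B$, use $(L,Q,K\cdot B[z,y])$. The last
two bridges give $(e,f)\cf(k,h)$.

For item 2, use $(K[u,z]\cdot L[z,t],Q,B)$ if $z\in L(u,a]$, use
$(L,K[u,z]\cdot Q[z,y],B)$ if $z\in Q$, and use $(L,K[u,z],B[a,z])$ if $z$ is an inner
vertex of $B$.
\qed
\end{proof}

\noindent{\bf Proof of Lemma~\ref{lem:up}\ }
Apply Lemma~\ref{lem:third}(1) to a bridge that witnesses $g\prec_1 h$.
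\qed
\bigskip

For the next two proofs, observe that $e\prec_1 f$ or $e\prec_2 f$ implies, by
consistency, that $(e,f)$ fails. Since a pair and its reverse cannot both fail, the
relation $\prec_1\cup\prec_2$ is {\em asymmetric}.

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:down}\ }
Let $d\prec_2 e\prec_2 f$ and $d\not\prec_2 f$. By asymmetry, the three edges are
distinct, $e\not\prec_2 d$, and $f\not\prec_2 e$. Call $u$ their common tail. Take
\begin{itemize}
\item a bridge $(L,Q,B)$, with $B$ from $a$ to $y$, that gives $(e,f)\cf(g,h)$, where
$g\succ h$;
\item a bridge $(L',Q',B')$, with $B'$ from $a'$ to $y'$, that gives $(d,e)\cf(g',h')$,
where $g'\succ h'$.
\end{itemize}
Lemma~\ref{lem:third}(2) yields the following facts.
\begin{description}
\item[(a)] If a path starting with $d$ meets the first bridge after $u$, it does so
for the first time in $L(a,t]$. Otherwise, $d\prec_2 f$ or $e\prec_2 d$.
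\item[(b)] If a path starting with $f$ meets the second bridge after $u$, it does so
for the first time in $L'(a',t]$. Otherwise, $f\prec_2 e$ or $d\prec_2 f$.
\end{description}
Let $Z=L[u,a]\cdot B$ and $Z'=L'[u,a']\cdot B'$. Thus, $Z$ and $Q$ share only $u$ and
$y$, and $Z'$ and $Q'$ share only $u$ and $y'$. Both $Z$ and $Q'$ start with $e$. Let
$N$ be a path from $y$ to $t$.

\smallskip\noindent
{\it Case 1: some path $K$ starting with $d$ reaches $y$.}
Let $z$ be the first vertex of $K$ after $u$ on the first bridge. By (a),
$z\in L(a,t]$; hence $z\neq y$, and so $z<y$. Therefore, $N$ avoids $K[u,z]$ and
$L[a,z]$. By the choice of $z$, the path $K[u,z]$ meets $Z$ only in $u$, and $L[a,z]$
only in $z$. Finally, $L[a,z]$ meets $Z$ only in $a$. So,
\[
(\,Z\cdot N,\ \ K[u,z],\ \ L[a,z]\,)
\]
is a bridge, and it gives $(e,d)\cf(h,g)$. Since $(e,f)\cf(g,h)$, the edge $e$ is
pinned between $d$ and $f$.

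\smallskip\noindent
{\it Case 2: no path starting with $d$ reaches $y$.}
Then no such path meets $Z$ or $Q$ after $u$. This applies to $L'$, and also to
$Z'\cdot N'$, where $N'$ is any path from $y'$ to $t$.

The path $Q\cdot N$ starts with $f$. By (b), its first vertex $z$ after $u$ on the
second bridge lies in $L'(a',t]$. Since $L'$ avoids $Q$ after $u$, the vertex $z$ comes
after $y$. In particular, $Q$ meets $Q'$ only in $u$. Replace $N$ by
$N[y,z]\cdot L'[z,t]$; now $N$ avoids both $Z'$ and $Q'$.

Let $c$ be the last vertex of $Q'$ on $Z$. We have $c\neq u$, because both paths start
with $e$. Moreover, $c\neq y$ because $y\notin Q'$, and $c\neq y'$ because $y'\notin Z$.
So, $Z$ and $Q'$ leave $c$ by two distinct edges, say $g_1$ and $h_1$, respectively. The
disjointness properties just established show that both
\[
(\,Z[u,c]\cdot Q'[c,y']\cdot N',\ \ Q,\ \ Z[c,y]\,)
\qquad\mbox{and}\qquad
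(\,Z\cdot N,\ \ Z',\ \ Q'[c,y']\,)
\]
are bridges. They give $(e,f)\cf(g_1,h_1)$ and $(e,d)\cf(h_1,g_1)$. Again, $e$ is pinned
between $d$ and $f$.
\qed

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:repair}\ }
Suppose that $\prec_1\cup\prec_2$ has a cycle, and take a shortest one. By asymmetry,
it has at least three elements. If $d,e,f$ are consecutive on it, then neither
$d\prec_1 f$ nor $d\prec_2 f$, as this would give a shorter cycle. If $d\prec_1 e$,
Lemma~\ref{lem:up} would then give $f\prec_1 e$, against asymmetry. So, all the steps
of the cycle belong to $\prec_2$. By Lemma~\ref{lem:down}, every element of the cycle
is pinned between its two neighbours. Hence, these elements form a deadlock.

If there is no cycle, a linear order as in the statement exists. Conflicting pairs
have different tails, so a new violation would involve a pair $(e,f)$ at $v$ and an
unchanged pair that holds. But then $e\prec_1 f$ or $e\prec_2 f$, and so $(e,f)$ fails
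in the new preference.
\qed

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:main}}
\begin{description}
\item[(3) $\Rightarrow$ (2):]
By Lemma~\ref{lem:twist}, there is a consistent preference. Apply
Lemma~\ref{lem:repair} to the vertices of $\Pi$ in turn, each time with the current
preference. The result is a consistent ordering, which is exact by
Theorem~\ref{thm:exact}.

\item[(2) $\Rightarrow$ (1):]
Priority lists are local rules.

\item[(1) $\Rightarrow$ (3):]
Fix exact local rules. We only use their behaviour at the first step, when the
allowed edges depend on the view alone.

\quad
For distinct $e,f\in\out(v)$, with $v\in\Pi$, consider the initial view in which $e$
and $f$ are live and have capacity 1, and the rest of $\out(v)$ has capacity 0. Choose
an edge allowed in this view, and prefer it to the other one. This defines a
preference. If some bridge had $e\succ f$ and $g\succ h$, its zigzag would be allowed
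under the standard capacities, against exactness. So, the preference is consistent
and, by Lemma~\ref{lem:twist}, there is no twist.

\quad
Now suppose that $F$ is a deadlock at $u$. Consider the initial view of $u$ in which
the edges of $F$ are live and have capacity 1, and the others have capacity 0. Some
$e\in F$ is allowed in this view. There are $d,f\in F$ and edges $g,h$, with a common
tail $a$, such that $(e,f)\cf(g,h)$ and $(e,d)\cf(h,g)$. Consider the initial view of
$a$ in which $g$ and $h$ are live and have capacity $|F|$, and the other edges have
capacity 0. One of $g,h$ is allowed; by symmetry, we can assume that $g$ is.

\quad
Complete a bridge that gives $(e,f)\cf(g,h)$. For each $k\in F\setminus\{e,f\}$ in
turn, add a path that starts with $k$ and stops at its first vertex after $u$ in the
graph built so far. In the resulting graph $H$, the edges leaving $u$ are those of $F$,
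the edges leaving $a$ are $g$ and $h$, and every other vertex except $t$ has one
outgoing edge. Let $j$ be the edge leaving $y$. For $k\in F$, let $P_k$ be the unique
$st$-path of $H$ that uses $k$ and avoids $g$, and let $F'=\{k\in F: j\in P_k\}$. Then
$f\in F'$ and $e\notin F'$. For $k\in F'$, the path $P_k$ avoids $a$: indeed $a<y$, and
after $a$ it would follow $L$, which misses $y$. So, it is the only $st$-path of $H$
that uses $k$.

\quad
Give capacity 1 to the edges of $F$, capacity $|F'|$ to $j$, capacity $|F|$ to the other
edges of $H$, and capacity 0 to the rest of $G$. The paths $P_k$ carry a flow of value
$|F|$. Any run that reaches this value sends one unit through each edge of $F'$, and
these units alone fill $j$. However, $u$ and $a$ have the views considered above. Thus, a
run may start with the zigzag, which uses both $e$ and $j$. Such a run does not reach a
maximum flow, a contradiction.
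\qed
\end{description}

\subsection{Proofs of Section \ref{sec:alg}}

\noindent{\bf Proof of Lemma~\ref{lem:pebble}\ }
We first claim that $(p_0,q_0)$ reaches $(p,q)$ if and only if there are disjoint paths
from $p_0$ to $p$ and from $q_0$ to $q$ whose vertices, apart from $p$ and $q$, are all
smaller than $\min(p,q)$. This property is preserved by a move, because the vertex that is
left is smaller than both the vertices of the new state. Conversely, given such paths with
$(p_0,q_0)\neq(p,q)$, the smaller of $p_0,q_0$ is not the end of its path. We advance it
along that path and conclude by induction.

Let $(L,Q,B)$ give $(e,f)\cf(g,h)$, and let $q$ be the first vertex of $Q$ greater than
$a$; it exists because $y>a$. By the claim, $(\hat e,\hat f)$ reaches $(a,q)$. The paths
$L[\hat h,t]$, $B[\hat g,y]$ and $Q[q,y]$ show that this state bans $(g,h)$.

Conversely, suppose that $(\hat e,\hat f)$ reaches a state $(a,q)$ that bans $(g,h)$. Let
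$L_0$ and $Q_0$ be the paths given by the claim. Let $L_1$, $B_1$ and $Q_1$ be the paths
from $\hat h$, $\hat g$ and $q$ given by $M$, and truncate the last two at their first
common vertex. All the vertices of $L_1,B_1,Q_1$ are greater than $a$, whereas $q$ is the only
such vertex of $L_0$ and $Q_0$. Hence,
$(e\cdot L_0\cdot h\cdot L_1,\ f\cdot Q_0\cdot Q_1,\ g\cdot B_1)$ is a bridge.
\qed

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:alg}\ }
By Lemma~\ref{lem:pebble}, every solution of $\Phi$ gives a consistent preference.
Conversely, a consistent preference gives a solution, by making $z_\sigma$ true exactly
for the marked states. So, the first negative answer is correct.

The relation $\prec_1$ at $v$ depends only on the preference at smaller vertices. These
have not been changed when $v$ is processed, so the initial marks give $\prec_1$
correctly. Whether $(p,q)$ is hot depends only on the preference at the vertices from
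$\min(p,q)$ onwards. A state is hot if and only if it bans a pair that holds or it moves
to a hot state, and every move increases the smaller vertex. Hence, hot states are
computed correctly, and those needed for $\prec_2$ at $v$ are known when $v$ is processed.

By Lemma~\ref{lem:repair}, the preference remains consistent, and a cycle implies a
deadlock. So, the second negative answer is correct by Theorem~\ref{thm:main}, and the
ordering returned is exact by Theorem~\ref{thm:exact}. The running time is established in
Section~\ref{sec:alg}.
\qed

\bigskip
\noindent{\bf Proof of Corollary~\ref{cor:few}\ }
An exact ordering remains exact if the free vertices are given arbitrary lists. So, a
suitable $\Pi$ exists if and only if $(G,V)$ is orderable. In this case, no vertex has a
deadlock; thus, $(G,\Pi)$ is orderable if and only if it has a consistent preference.

Introduce a variable $\pi_v$ for every vertex $v$. Replace the clauses (i) of $\Phi$ by
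$x_\alpha\vee x_{\bar\alpha}$ and $x_\alpha\vee\pi_v$, for every pair $\alpha$ with tail $v$.
The new formula has a solution whose true variables $\pi_v$ are those with $v\in\Pi$ if and
only if $(G,\Pi)$ has a consistent preference. Indeed, if $x_\alpha$ and $x_{\bar\alpha}$ are both
true at a vertex of $\Pi$, one of them can be made false, as they occur only negatively in
(ii) and (iii). For a satisfiable 2-CNF formula with non-negative weights on its variables,
a solution whose true variables weigh at most twice the minimum can be found in polynomial
time \cite{GP92}. We apply this with weight 1 on the variables $\pi_v$ and weight 0 on the
others.
\qed

\subsection{Proofs of Section \ref{sec:compare}}

\noindent{\bf Proof of Theorem~\ref{thm:compare}}
\begin{enumerate}
\item An acyclic $st$-planar graph has a plane drawing in which every edge goes strictly
upwards \cite{DT88}. Order each $\out(v)$ from left to right. In a bridge with $e\succ f$,
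the path $Q$ stays to the right of $L$. Since $B$ reaches $Q$ without meeting $L$ again, it
leaves $L$ on the right. Hence $h\succ g$, and the ordering is consistent.

\item Only the vertices $p_i$ have more than one outgoing edge. So, in every bridge, $u$
and $a$ are among them, and $e$ has the form $p_ip_{i+1}$. Any ordering that puts these
edges last is consistent.

\item In a bridge of $C_k$, we must have $u=s$ and $a=p_i$, for some $i$. Thus, the
conflicts are exactly
\[
(sp_i,sp_{i+1})\cf(p_iq_{i+1},p_iq_i)
\qquad\mbox{and}\qquad
(sp_i,sp_{i-1})\cf(p_iq_i,p_iq_{i+1}).
\]
For $k=2$, each of the two pairs at $s$ conflicts with some pair and with its reverse. So,
no preference is consistent, and there is a twist. There is no deadlock, because no vertex
has three outgoing edges. For $k\geq 3$, the set $\out(s)$ is a deadlock. However, any
preference with $sp_i\succ sp_{i+1}$ and $p_iq_i\succ p_iq_{i+1}$, for all $i$, is
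consistent. So, there is no twist.

\item Such a subgraph misses some edge of the form $p_iq_j$. Ignoring directions, its
remaining edges of this form make up disjoint paths. These can be drawn without crossings
between a row of vertices $p_i$ and a row of vertices $q_j$. Placing $s$ and $t$ on opposite
sides of the two rows gives an $st$-planar drawing, and item 1 applies.
\qed
\end{enumerate}

\end{document}
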